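\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bdel}{\boldsymbol\delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\operatorname{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Single-level directional quantile classifiers:\\ exact optimal risk under smoothness in three or more dimensions}
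\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest misclassification rate that a directional quantile classifier can approach with one quantile level, any number of directions, and real weights. Suppose that $p\ge3$ and that, at a level $\theta>1/2$, the directional quantiles of two absolutely continuous populations are analytic in the direction and not identical. The optimal rate is then that of the rule which takes a majority decision on the intersection of the two Tukey depth regions of order $1-\theta$, and the Bayes decision elsewhere. It exceeds the Bayes risk by at most $\theta-1/2$, whatever the shape of the Bayes boundary. This formula can fail in the plane. If $p\ge4$ and the populations are log-concave and differ by a shift, nonnegative weights are enough to approach the Bayes risk. Finally, if the quantiles are computed from a compressed and jittered copy of the data, a single-level classifier fitted by minimising the training error is strongly consistent for every pair of distinct absolutely continuous populations in any fixed dimension $p\ge3$.
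\end{abstract}

\section{Introduction}

Quantile classifiers assign an observation to the class whose quantiles are nearest to it. \citet{HTX} used componentwise medians, \citet{HV} allowed a general level $\theta$, and \citet{LM} attached weights to the variables. In fixed dimension, these papers obtain Bayes optimality in two special situations: univariate densities that cross once \citep{HV}, and independent asymmetric Laplace variables \citep{LM}.

To take dependence into account, \citet{FGV} replaced the coordinates with projections, and so with the directional quantiles of \citet{KM}. The recommended version of their directional quantile classifier (DQC) uses a single level and many weighted directions. They show that, for a given direction, some level is Bayes optimal for the \emph{projected} problem under a single-crossing condition, and they propose a direction for a given level under a location shift. They also point out that no result is available on optimising levels and directions together. In this paper we ask how close the jointly optimised classifier comes to the Bayes risk of the \emph{multivariate} problem.

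There is reason to expect a large gap. At one level there is only one threshold per direction and class. The weights are a function on a sphere of dimension $p-1$, whereas a likelihood ratio is a function of $p$ variables. The classical density theorems for ridge functions \citep{HSW,LP} let the thresholds vary freely and do not apply. \citet{DT} do study half-spaces whose thresholds share a quantile level, but for data on a submanifold of a sphere and a level tending to one, so that a half-space isolates a small neighbourhood. At a fixed level, approximation in mean is impossible in general (Section~\ref{s:approx}).

Classification, however, needs only approximation in probability. We show that, if $p\ge3$ and the quantiles are smooth in the direction, one level $\theta>1/2$ approximates in this sense every function outside a Tukey depth region. This gives an exact formula for the optimal risk at each such level, provided that the two quantile functions are distinct and analytic, or that the populations are distinct, log-concave and related by a shift and a dilation. The only loss occurs where the two depth regions overlap, and it vanishes as $\theta$ decreases to $1/2$. The formula can fail for $p=2$. We then treat nonnegative weights in shift models with $p\ge4$, and prove consistency of an empirical version. With jittered quantiles, consistency holds for all distinct absolutely continuous populations when $p\ge3$. Nonparametric consistency of a depth-based classifier was obtained by \citet{PVB} through shrinking neighbourhoods; the classifier studied here has none.

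Section~\ref{s:methods} defines the classifier, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} discusses their scope. The proofs are collected in Appendix~A.

\section{Methods}\label{s:methods}

\subsection{Notation and definitions}

For $k=1,2$, let $\bX^{(k)}$ be a $p$-variate random variable from population $\Pi^{(k)}$, with distribution $F^{(k)}$, density $f^{(k)}$ and prior probability $\pi_k>0$. Put
\[
F=\pi_1F^{(1)}+\pi_2F^{(2)},\qquad \varphi=\pi_1f^{(1)}-\pi_2f^{(2)} .
\]
The Bayes rule follows the sign of $\varphi$, and we denote its misclassification rate by $L^*$. We write $I(\cdot)$ for an indicator and $z_\pm=\max(\pm z,0)$. Analytic always means real analytic.

For $\bu\ne\mathbf0$, the \emph{directional quantile} $Q^{(k)}(\theta;\bu)$ is the $\theta$th quantile of $\bu\tp\bX^{(k)}$. It is positively homogeneous of degree one in $\bu$. Except in Theorem~\ref{t:cons}(c), we assume that these quantiles are unique, as they are when the supports are connected. For $\theta\in[1/2,1)$ let
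\[
\cD^{(k)}_\theta=\{\by:\bu\tp\by\le Q^{(k)}(\theta;\bu)\text{ for all }\bu\},\qquad
\cC_\theta=\cD^{(1)}_\theta\cap\cD^{(2)}_\theta .
\]
The compact convex set $\cD_\theta^{(k)}$ consists of the points of Tukey depth at least $1-\theta$ \citep{KM}. Since $Q^{(k)}(\theta;-\bu)=-Q^{(k)}(1-\theta;\bu)$, it lies in a slab of probability $2\theta-1$, so that
\begin{equation}\label{e:slab}
F^{(k)}(\cD^{(k)}_\theta)\le 2\theta-1 .
\end{equation}
As $\theta\downarrow1/2$, it decreases to $\cD^{(k)}_{1/2}$. This set is either empty or a single point, the centre of half-space symmetry of $F^{(k)}$.

We say that $g_n\to g$ \emph{in probability} if $g_n(\mathbf Y)\to g(\mathbf Y)$ in probability for a standard normal vector $\mathbf Y$. The same then holds for every absolutely continuous $\mathbf Y$.

\subsection{Single-level directional quantile classifier}

Let $\rho'_\theta(z)=\theta-I(z<0)$ and let $\rho_\theta(z)=z\rho'_\theta(z)$ be the check loss. The contribution of a direction $\bu$ is
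\[
\Delta_\bu(\by)=\rho_\theta\{\bu\tp\by-Q^{(2)}(\theta;\bu)\}-\rho_\theta\{\bu\tp\by-Q^{(1)}(\theta;\bu)\}.
\]
A \emph{discrepancy at level $\theta$} is a finite sum
\begin{equation}\label{e:d}
d(\by)=\sum_{s=1}^S\omega_s\Delta_{\bu_s}(\by)
\end{equation}
with unit vectors $\bu_s$ and real weights $\omega_s$. The DQC of \citet{FGV} assigns $\by$ to $\Pi^{(1)}$ if $d(\by)>0$ and to $\Pi^{(2)}$ otherwise. Their normalisation of the weights to unit norm does not affect the decision.

We denote by $L(\theta)$ the infimum of the misclassification rate over $S$, the directions and the weights, and by $L_+(\theta)$ the infimum with nonnegative weights. Replacing $(\theta,\bu)$ with $(1-\theta,-\bu)$ leaves $\Delta_\bu$ unchanged, so it is enough to consider $\theta\ge1/2$.

One restriction is visible at once. For $\by\in\cC_\theta$ both arguments of $\rho_\theta$ are nonpositive, and hence
\begin{equation}\label{e:const}
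\Delta_\bu(\by)=(1-\theta)\{Q^{(2)}(\theta;\bu)-Q^{(1)}(\theta;\bu)\}.
\end{equation}
Every DQC at level $\theta$ therefore sends the whole of $\cC_\theta$ to one population. Our main result gives conditions under which this is the only restriction.

\section{Theoretical results}\label{s:theory}

\subsection{Approximation at one quantile level}\label{s:approx}

Call a function $q$ on $\R^p\setminus\{\mathbf0\}$ \emph{regular} if it is positively homogeneous of degree one, has a locally Lipschitz gradient, and satisfies one of the following:
\begin{enumerate}[(R1)]
\item $q(\bu)+q(-\bu)>0$ for all $\bu$;
\item $q$ is odd and its Hessian is a nonzero matrix at almost every $\bu$.
\end{enumerate}
Convexity is not required. For a directional quantile function at a level $\theta>1/2$, (R1) is automatic, so regularity is only a smoothness condition. Condition (R2) concerns the median.

\begin{lemma}\label{l:logc}
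The directional quantile function of a log-concave density is regular at every level $\theta\in(1/2,1)$.
\end{lemma}

\begin{theorem}\label{t:approx}
Let $p\ge3$ and $\theta\in(0,1)$, let $q$ be regular, and let $\sigma$ be either $\rho_\theta$ or $\rho'_\theta$. Then every Borel function that vanishes on
$\cD=\{\by:\bu\tp\by\le q(\bu)\text{ for all }\bu\}$
is a limit in probability of finite linear combinations of the functions $\by\mapsto\sigma\{\bu\tp\by-q(\bu)\}$, $\|\bu\|=1$.
\end{theorem}

The idea of the proof is as follows. For a typical $\by\notin\cD$, the directions whose quantile hyperplane passes through $\by$ form a hypersurface of the unit sphere. One point of this hypersurface places $\by$ on a hyperplane. The slope there places $\by$ on a line, and the curvature, if it is not zero, identifies $\by$. Rapidly oscillating weights give access first to the slope and then to the curvature. When $p=2$, the hypersurface is a finite set and has neither.

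The mode of convergence is essential. If $q(\bu)=r\|\bu\|$, the average of $\sigma\{\bu\tp\by-r\}$ over a sphere $\|\by\|=t$ is the same for all unit vectors $\bu$. The spherical averages of all linear combinations, and of their limits in local mean, are thus multiples of one function of $t$.

\subsection{Optimal directions, weights and level}

\begin{theorem}\label{t:risk}
Let $p\ge3$ and $\theta\in[1/2,1)$, and write $q_k=Q^{(k)}(\theta;\cdot)$. Assume that $q_1$ and $q_2$ are regular and that one of the following holds:
\begin{enumerate}[(i)]
\item $q_1$, $q_2$ and the $p$ coordinate functions are linearly independent on every nonempty open subset of the unit sphere;
\item $q_2(\bu)=\lambda q_1(\bu)+\bu\tp\bdel$ for some $\lambda>0$ and $\bdel\in\R^p$ with $(\lambda,\bdel)\ne(1,\mathbf0)$.
\end{enumerate}
Then a Borel function is a limit in probability of discrepancies at level $\theta$ if and only if it is almost everywhere constant on $\cC_\theta$. Consequently,
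\begin{equation}\label{e:main}
L(\theta)=L^*+\min\left\{\int_{\cC_\theta}\varphi_+(\by)\rd\by,\ \int_{\cC_\theta}\varphi_-(\by)\rd\by\right\}\le L^*+\theta-\tfrac12 .
\end{equation}
\end{theorem}

For distinct analytic quantile functions and $\theta>1/2$, the two alternatives cover all cases.

\begin{corollary}\label{c:models}
Let $p\ge3$ and $\theta\in(1/2,1)$. The assumptions of Theorem~\ref{t:risk} hold
\begin{enumerate}[(a)]
\item if $q_1$ and $q_2$ are analytic and not identical, in particular for elliptical populations with $q_1\not\equiv q_2$;
\item if $F^{(1)}\ne F^{(2)}$ are finite mixtures of normal or Student's $t$ distributions, except for a set of levels with no accumulation point in $(0,1)$;
\item if $f^{(1)}$ is log-concave and $\bX^{(2)}$ is distributed as $\lambda\bX^{(1)}+\bdel$, with $\lambda>0$ and $(\lambda,\bdel)\ne(1,\mathbf0)$.
\end{enumerate}
They also hold at $\theta=1/2$ if the two directional medians are analytic and no nontrivial linear combination of them is linear in $\bu$. In that case $L(1/2)=L^*$.
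\end{corollary}

Formula \eqref{e:main} solves the joint optimisation problem in cases (b) and (c). Over the levels at which it applies, $L(\theta)$ is nondecreasing, and it tends to $L^*$ as $\theta\downarrow1/2$. Moreover, unless the populations have a common centre of half-space symmetry, compactness shows that $\cC_\theta$ is empty for all $\theta$ near $1/2$. Then $L(\theta)=L^*$ on a whole interval of levels. This differs from the univariate theory of \citet{HV}, where the best level depends on skewness and may lie far in a tail.

Two examples with equal priors illustrate the formula. Let $z_\theta$ be the standard normal quantile. For distinct normal populations with a common covariance matrix and $\theta>1/2$, the depth regions are Mahalanobis balls of radius $z_\theta$. Hence $L(\theta)=L^*$ exactly when $2z_\theta$ does not exceed the Mahalanobis distance between the means. For $N(\mathbf0,\mathbf I_3)$ against $N(\mathbf0,4\mathbf I_3)$, the Bayes boundary is the sphere of radius $(8\log2)^{1/2}\approx2.35$. Hence $L(\theta)=L^*$ for all $\theta\in(0.5,0.99]$, although every discrepancy vanishes at the median.

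With $K>2$ populations, one minimises $\sum_s\omega_s\rho_\theta\{\bu_s\tp\by-q_k(\bu_s)\}$ over $k$, using the same weights for all classes. Suppose that $p\ge3$ and that $q_1,\dots,q_K$ are regular and jointly satisfy (i). Then the optimal rate exceeds the Bayes risk by at most the probability of falling in two or more depth regions (Appendix~\ref{a:risk}).

The restriction on the dimension in Theorem~\ref{t:risk} cannot be removed.

\begin{proposition}\label{p:plane}
Let $p=2$ and $\pi_1=\pi_2$. For every $\theta\in(1/2,1)$ there are two smooth, positive, spherically symmetric densities such that $q_1$ and $q_2$ are regular and satisfy (ii), $\varphi>0$ on $\cC_\theta$, and yet $L(\theta)>L^*$.
\end{proposition}

\subsection{Nonnegative weights}

With nonnegative weights, the DQC remains a minimum-distance rule. We consider the location-shift model of \citet{FGV}, in which $\bX^{(2)}$ is distributed as $\bX^{(1)}+\bdel$ with $\bdel\ne\mathbf0$. Write $\by=\bz+t\bdel$ with $\bz\in\bdel^\perp$. Call a rule \emph{monotone} if it chooses $\Pi^{(1)}$ exactly when $t<h(\bz)$, for some Borel function $h:\bdel^\perp\to[-\infty,\infty]$. Let $L_{\rm mon}$ be the infimum of the misclassification rates of such rules.

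\begin{theorem}\label{t:pos}
In the location-shift model, every DQC with nonnegative weights is monotone. If $p\ge4$, $\theta\in(1/2,1)$ and $Q^{(1)}(\theta;\cdot)$ is regular, then
\[
L_{\rm mon}\le L_+(\theta)\le L_{\rm mon}+2\theta-1 .
\]
If $p\ge4$ and $f^{(1)}$ is log-concave, these bounds hold for all $\theta\in(1/2,1)$ and $L_{\rm mon}=L^*$.
\end{theorem}

The equality $L_{\rm mon}=L^*$ is a single-crossing condition along the lines parallel to the shift. The theorem is thus a multivariate counterpart of the optimality result of \citet{HV}, with no independence assumption.

\subsection{Asymptotic misclassification rate}

Let $(\bX_i,\ell_i)$, $i=1,\dots,n$, be independent labelled observations, with $\ell_i=k$ with probability $\pi_k$. Fix a dense sequence of unit vectors $\bu_1,\bu_2,\dots$; uniform draws, independent of the data, give one almost surely. The \emph{empirical classifier} uses the first $S_n$ directions in \eqref{e:d}, with within-class sample quantiles. It chooses one level $\theta\in[1/2,1)$ and the weights to minimise the number of training errors.

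The \emph{jittered} version differs only in that its sample quantiles are computed from
\[
\tilde\bX_i=\frac{\bX_i}{1+\|\bX_i\|/c}+\tau\boldsymbol\xi_i .
\]
Here $c,\tau>0$ are arbitrary fixed constants and the $\boldsymbol\xi_i$ are independent standard normal vectors, independent of the data. The discrepancy is still evaluated at the original observations.

\begin{theorem}\label{t:cons}
Let $p\ge3$ be fixed, $S_n\to\infty$ and $S_n\log n/n\to0$. The misclassification rate, conditional on the training data and any jitter, converges almost surely to $L^*$
\begin{enumerate}[(a)]
\item for the empirical classifier, if the assumptions of Theorem~\ref{t:risk} hold along a sequence of levels tending to $1/2$;
\item for the empirical classifier restricted to nonnegative weights, in every log-concave location-shift model with $p\ge4$;
\item for the jittered classifier, for every pair of absolutely continuous distributions $F^{(1)}\ne F^{(2)}$.
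\end{enumerate}
\end{theorem}

\section{Conclusions}\label{s:concl}

In three or more dimensions, and under the assumptions of Theorem~\ref{t:risk}, a directional quantile classifier needs only one level. Its optimal error is determined by the overlap of two depth regions, and a level just above the median is optimal or nearly so. This applies to heavy-tailed, skewed and multimodal populations, and to classes that differ in shape as well as in location.

These results describe what the family of classifiers can achieve. The rates $L(\theta)$ and $L_+(\theta)$ are infima, and we give no bound on the number of directions needed to approach them. Theorem~\ref{t:cons} concerns minimisation of the training error, which is a nonconvex problem. It does not cover the closed-form weights of \citet{FGV} or weights fitted with a convex loss. We do not know whether the upper bound in Theorem~\ref{t:pos} holds for $p=3$.

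\appendix
\section*{Appendix A - Proofs of Theorems}
\setcounter{section}{1}
\setcounter{subsection}{0}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{l:logc}}

We use three standard facts \citep{SW}. A log-concave density is continuous and positive inside its support. It is bounded by $Ce^{-c\|\bx\|}$ for some $c,C>0$. Its marginals, and its convolutions with normal densities, are log-concave.

Fix a direction. Its quantile hyperplane has mass on both sides, so it meets the interior of the support. After a rigid motion, the hyperplane is $\{x_1=0\}$, the direction is the first axis, and the origin is interior to the support. Write $\bX=(X_1,\mathbf Z)$ and $G(t,\bv)=P(X_1\le t+\bv\tp\mathbf Z)$. We show that $\nabla G$ is Lipschitz near $(0,\mathbf0)$.

Let $f_\varepsilon$ be the density convolved with $N(\mathbf0,\varepsilon^2\mathbf I)$, and define $G_\varepsilon$ accordingly. There are $r,c,C>0$ such that, for all small $\varepsilon$, $f_\varepsilon\le Ce^{-c\|\bx\|}$ everywhere and $f_\varepsilon\ge c$ on $\|\bx\|\le2r$. Let $|t|<r$ and $\mathbf o=(t,\mathbf0)$. For every unit vector $\mathbf e$, concavity gives
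\[
\log c\le\log f_\varepsilon(\mathbf o+r\mathbf e)\le\log C+(\mathbf o+r\mathbf e-\bx)\tp\nabla\log f_\varepsilon(\bx).
\]
Optimising over $\mathbf e$, we obtain
\[
r\|\nabla f_\varepsilon(\bx)\|\le f_\varepsilon(\bx)\log(C/c)-(\bx-\mathbf o)\tp\nabla f_\varepsilon(\bx).
\]
Put $\bx=(t+\bv\tp\bz,\bz)$ and $\kappa(\bz)=f_\varepsilon(\bx)$. Then $(\bx-\mathbf o)\tp\nabla f_\varepsilon(\bx)=\bz\tp\nabla\kappa(\bz)$. Since $f_\varepsilon$ and its gradient decay exponentially, we may differentiate under the integral and integrate by parts:
\[
\|\nabla^2G_\varepsilon(t,\bv)\|\le\int(1+\|\bz\|^2)\|\nabla f_\varepsilon(\bx)\|\rd\bz
\le\frac{\log(C/c)+p+1}{r}\int(1+\|\bz\|^2)\kappa(\bz)\rd\bz .
\]
The right-hand side is bounded uniformly in $\varepsilon$, $t$ and $\bv$. As $G_\varepsilon\to G$ pointwise, the Arzel\`a--Ascoli theorem shows that $G$ has a Lipschitz gradient on $|t|<r$.

Now $\partial_tG(0,\mathbf0)$ is the density of $X_1$ at zero, which is positive. By the implicit function theorem, the solution $t(\bv)$ of $G(t,\bv)=\theta$ has the Lipschitz gradient $-\nabla_\bv G/\partial_tG$ near $\mathbf0$. This solution is the quantile in the direction $(1,-\bv)$, and homogeneity completes the proof. \qed

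\subsection{Proof of Theorem \ref{t:approx}}

We work with complex-valued Borel functions modulo null sets, with the metric $\E\min\{1,|g(\mathbf Y)-h(\mathbf Y)|\}$ for standard normal $\mathbf Y$. Let $V$ be the closed linear span of the functions in the theorem. Taking real parts turns complex coefficients into real ones. By homogeneity, $\bu$ need not have unit norm. Note that $V$ is closed under almost everywhere limits.

The next lemma removes an oscillating factor. It rests on the classical fact that the trigonometric system stays complete for convergence in measure when the constant is deleted. This phenomenon goes back to Talalyan; see \citet{GW}. Its use below, to prescribe derivatives outside a small set, is in the spirit of \citet{Alberti}.

\begin{lemma}\label{l:osc}
Let $N(\by)<\infty$ and $g_j(\by)$, $\chi_j(\by)$, $j=1,\dots,N(\by)$, be measurable, with $\chi_j$ real. Suppose that for every integer $\nu\ne0$ there are $h_{\nu,n}\in V$ such that
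\[
h_{\nu,n}-\sum_jg_je^{\ii\nu n\chi_j}\to0\quad\text{almost everywhere as }n\to\infty .
\]
Then $\sum_jg_j\in V$.
\end{lemma}

\begin{proof}
Let $0<\eta<1$. Take a continuous $2\pi$-periodic function with mean zero that equals $1$ outside a fraction $\eta$ of the period. By Fej\'er's theorem, it is uniformly within $\eta$ of a trigonometric polynomial $\psi(x)=\sum_{\nu\ne0}c_\nu e^{\ii\nu x}$. For each $\gamma$, the function $\sum_\nu c_\nu e^{\ii\nu\gamma}h_{\nu,n}$ lies in $V$. Its difference from $\sum_jg_j\psi(n\chi_j+\gamma)$ tends to zero almost everywhere, uniformly in $\gamma$.

Let $\gamma$ be uniform on $[0,2\pi]$. For fixed $\by$ and $n$, with probability at least $1-N\eta$, all the numbers $\psi(n\chi_j+\gamma)$ are within $\eta$ of $1$. By Fubini's theorem, the distance from $\sum_jg_j$ to $V$ is therefore at most $\E\min\{1,\eta N+\eta\sum_j|g_j|\}$. This tends to zero with $\eta$.
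\end{proof}

We also use a monotone class argument. Given finitely many measurable weights $w_j(\by)$ and points $\zeta_j(\by)$, the Borel functions $A$ with $\sum_jw_jA(\zeta_j)\in V$ form a vector space that is closed under pointwise limits. Suppose that it contains $1$ and a family of bounded functions that is closed under products and conjugation and generates the Borel $\sigma$-field. Then it contains every Borel function.

\medskip\noindent\emph{Step 0: coordinates.}
A \emph{chart} is a choice of an ordering of the coordinates, a sign, and a positive integer $M$. There are countably many charts. In a chart, write $\bu=(\pm1,a,\bb)$ and $\by=(y_1,y_2,\by')$ with $\bb,\by'\in\R^{p-2}$, and set
\[
\bar q(a,\bb)=q(\pm1,a,\bb),\qquad \Psi(a,\bb)=\pm y_1+ay_2+\bb\tp\by'-\bar q(a,\bb).
\]
The subscript $a$ denotes a partial derivative. A \emph{root} for $(\by,\bb)$ is a point $a\in[-M,M]$ with $\Psi(a,\bb)=0$. It is \emph{simple} if $\Psi_a\ne0$ there.

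For fixed $\bb$, the point $a$ is a root exactly when $\by$ is the image of $(a,y_2,\by')$ under the $C^1$ map
\begin{equation}\label{e:map}
(a,y_2,\by')\mapsto\bigl(\pm\{\bar q(a,\bb)-ay_2-\bb\tp\by'\},\,y_2,\,\by'\bigr).
\end{equation}
This map has Jacobian $\mp\Psi_a$. It sends null sets to null sets and, by Sard's theorem, its critical values form a null set. Hence, for every $\bb$ and almost every $\by$, all roots are simple and lie in $(-M,M)$, so there are finitely many of them, $\alpha_1<\dots<\alpha_N$. By compactness and the implicit function theorem, $N$ stays constant near $\bb$, and each $\alpha_j$ is a function of $\bb$ with locally Lipschitz gradient
\begin{equation}\label{e:slope}
\bmm_j=-\frac{\by'-\nabla_\bb\bar q(\alpha_j,\bb)}{\Psi_a},\qquad\Psi_a=y_2-\bar q_a(\alpha_j,\bb).
\end{equation}

Call $\bb$ \emph{good} if $\nabla\bar q$ is differentiable at $(a,\bb)$ for almost every $a$. Almost every $\bb$ is good, by the theorems of Rademacher and Fubini. For good $\bb$ and almost every $\by$, \eqref{e:map} shows that $\nabla\bar q$ is differentiable at every root. Differentiating $\Psi_a\bmm_j+\nabla_\bb\Psi=\mathbf0$ then gives the Hessian of $\alpha_j$:
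\begin{equation}\label{e:curv}
\mathbf H_j=\frac{\mathbf B(\alpha_j,\bmm_j)}{\Psi_a},\qquad
\mathbf B(a,\bmm)=(\bmm\ \ \mathbf I_{p-2})\,\nabla^2\bar q(a,\bb)\,(\bmm\ \ \mathbf I_{p-2})\tp .
\end{equation}
Finally, at the $j$th root put $w_j=|\Psi_a|$ if $\sigma=\rho_\theta$, and $w_j=\operatorname{sign}\Psi_a$ if $\sigma=\rho'_\theta$. These weights are nonzero and locally continuous in $\bb$.

\medskip\noindent\emph{Step 1: for every $\bb$ and every Borel $A$, $\sum_jw_jA(\alpha_j)\in V$.}
It suffices to treat smooth $A$ with compact support in $(-M,M)$. For almost every $\by$, integration by parts gives
\begin{align*}
-\int A'(a)\rho'_\theta(\Psi)\rd a&=\sum_j\operatorname{sign}(\Psi_a)A(\alpha_j),\\
\int A''(a)\rho_\theta(\Psi)\rd a&=\sum_j|\Psi_a|A(\alpha_j)-\int A(a)\rho'_\theta(\Psi)\,\bar q_{aa}(a,\bb)\rd a .
\end{align*}
Here $\bar q_{aa}$ is the bounded, almost everywhere defined derivative of the Lipschitz function $\bar q_a(\cdot,\bb)$. Each left-hand side is an almost everywhere limit of Riemann sums, and so lies in the corresponding space $V$. This settles the case $\sigma=\rho'_\theta$. For $\sigma=\rho_\theta$, replace $A(a)$ with $A(a)e^{\ii\nu na}$. The last integral tends to zero by the Riemann--Lebesgue lemma, and Lemma~\ref{l:osc} applies with $\chi_j=\alpha_j$.

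\medskip\noindent\emph{Step 2: for every $\bb$ and every Borel $A$, $\sum_jw_jA(\alpha_j,\bmm_j)\in V$.}
Let $A_0$ be bounded and continuous, and let $\bt\in\R^{p-2}$. Apply Step 1 to the function $A_0(a)e^{\ii\nu na}$ at the point $\bb_{\nu,n}=\bb+\bt/(\nu n)$, and call the result $h_{\nu,n}$. Since
\[
\nu n\,\alpha_j(\bb_{\nu,n})=\nu n\,\alpha_j(\bb)+\bt\tp\bmm_j(\bb)+o(1),
\]
we have, almost everywhere and with all terms on the right evaluated at $\bb$,
\[
h_{\nu,n}=\sum_jw_jA_0(\alpha_j)e^{\ii\bt\tp\bmm_j}e^{\ii\nu n\alpha_j}+o(1).
\]
Lemma~\ref{l:osc} gives the claim for $A(a,\bmm)=A_0(a)e^{\ii\bt\tp\bmm}$. The monotone class argument gives it for all $A$.

\medskip\noindent\emph{Step 3: for good $\bb$, every coordinate vector $\mathbf e$ of $\R^{p-2}$ and every Borel $A$, $\sum_jw_jA(\alpha_j,\bmm_j,\mathbf H_j\mathbf e)\in V$.}
Apply Step 2 at $\bb_{\nu,n}$ to $A_0(a,\bmm)e^{\ii\nu n\mathbf e\tp\bmm}$, with $A_0$ bounded and continuous. For almost every $\by$,
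\[
\nu n\,\mathbf e\tp\bmm_j(\bb_{\nu,n})=\nu n\,\mathbf e\tp\bmm_j(\bb)+\bt\tp\mathbf H_j\mathbf e+o(1).
\]
We conclude as in Step 2, now with $\chi_j=\mathbf e\tp\bmm_j$.

\medskip\noindent\emph{Step 4: recovering the observation.}
Call a Borel set \emph{free} if every Borel function vanishing outside it belongs to $V$. Fix a good $\bb$ and a coordinate vector $\mathbf e$, and let $N_0(\by)$ be the number of roots with $\mathbf H_j\mathbf e\ne\mathbf0$. We claim that $\{N_0>0\}$ is free.

If $(a,\bmm,\bv)=(\alpha_j,\bmm_j,\mathbf H_j\mathbf e)$ and $\bv\ne\mathbf0$, then \eqref{e:curv} gives $\Psi_a=\bv\tp\mathbf B(a,\bmm)\mathbf e/\|\bv\|^2$. Next, \eqref{e:slope} gives $y_2$ and $\by'$, and $\Psi=0$ gives $y_1$. Thus $\by$ and $w_j$ are Borel functions $Y$ and $W$ of $(a,\bmm,\bv)$. For Borel $g$, put
\[
A=\frac{g(Y)}{W\,N_0(Y)}
\]
where $\bv\ne\mathbf0$ and the ratio is defined, and $A=0$ elsewhere. The sum in Step 3 then equals $g\,I(N_0>0)$ almost everywhere, which proves the claim.

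\medskip\noindent\emph{Step 5: covering the complement of $\cD$.}
Countable unions of free sets are free. Hence there is a free set $\mathcal E$ of maximal normal probability, and it contains every free set up to a null set. By Step 4 and Fubini's theorem, almost every $\by\notin\mathcal E$ has the following property:
\begin{equation}\label{e:flat}
\text{in every chart and for almost every $\bb$, every root is simple and has $\mathbf H_j=\mathbf0$.}
\end{equation}
(The exceptional pairs $(\by,\bb)$ form a projection of a Borel set, which is Lebesgue measurable.) It remains to show that almost no $\by\notin\cD$ satisfies \eqref{e:flat}.

Let $\by\notin\cD$ and $\Gamma=\{\bu\ne\mathbf0:\bu\tp\by=q(\bu)\}$. The function $\bu\tp\by-q(\bu)$ is positive at some $\bu$. It is then negative at $-\bu$, because $q(\bu)+q(-\bu)\ge0$. So $\Gamma$ is not empty. We may assume that $\by$ is not a value of $\nabla q$, as these values form a Lipschitz image of the unit sphere, which is null. At any $\bu\in\Gamma$, the vector $\by-\nabla q(\bu)$ is then nonzero, and it is orthogonal to $\bu$ by Euler's identity. We can therefore order the coordinates so that $\bu$ has a nonzero first entry and $\by-\nabla q(\bu)$ has a nonzero second entry. In a corresponding chart, $\Gamma$ is, near $\bu$, the cone over the graph of a simple root $\alpha(\bb)$ defined on a ball.

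Suppose that (R1) and \eqref{e:flat} hold. The Lipschitz function $\nabla\alpha$ has zero derivative almost everywhere, so $\alpha$ is affine. Hence, near each of its points, $\Gamma$ coincides with a hyperplane through the origin. Let $\mathcal H$ be one such hyperplane, and consider the points of $\mathcal H\setminus\{\mathbf0\}$ near which $\Gamma$ coincides with $\mathcal H$. They form a nonempty, relatively open set. This set is also relatively closed: a limit point belongs to $\Gamma$, and its own local hyperplane shares an open piece with $\mathcal H$. As $p\ge3$, the set $\mathcal H\setminus\{\mathbf0\}$ is connected, so it is contained in $\Gamma$. Then $q(\bu)+q(-\bu)=0$ on it, which contradicts (R1).

Suppose instead that (R2) holds. Since $\nabla^2q(\bu)\bu=\mathbf0$, the matrix $\nabla^2\bar q(a,\bb)$ is nonzero at almost every $(a,\bb)$. At such a point, $\mathbf B(a,\bmm)$ is a nonzero polynomial in $\bmm$. With $\bmm$ given by \eqref{e:slope}, it vanishes only on a null set of $(y_2,\by')$. By \eqref{e:map} and Fubini's theorem, for almost every $\by$ and almost every $\bb$, every root has $\mathbf H_j\ne\mathbf0$. As a root exists over a whole ball, \eqref{e:flat} fails for almost every $\by\notin\cD$. \qed

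\subsection{Proof of Theorem \ref{t:risk}}\label{a:risk}

Let $V$ now be the closure in probability of the discrepancies, and write $\cD_k=\cD^{(k)}_\theta$. By \eqref{e:const}, every element of $V$ is almost everywhere constant on $\cC_\theta$. A regular function is not linear, so either assumption implies $q_1\not\equiv q_2$. Some $\Delta_\bu$ is therefore a nonzero constant on $\cC_\theta$. It remains to show that $V$ contains every Borel $g$ that vanishes on $\cC_\theta$.

\medskip\noindent\emph{Under (i).}
Fix a unit vector $\bu$. In any neighbourhood of $\bu$, linear independence provides finitely many directions and weights with
\[
\sum_s\omega_s\bu_s=\mathbf0,\qquad\sum_s\omega_sq_1(\bu_s)=1,\qquad\sum_s\omega_sq_2(\bu_s)=0 .
\]
If $\bu\tp\by\ne q_k(\bu)$ and the neighbourhood is small enough, all the numbers $\bu_s\tp\by-q_k(\bu_s)$ have the same sign, so that
\begin{equation}\label{e:decouple}
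\sum_s\omega_s\rho_\theta\{\bu_s\tp\by-q_k(\bu_s)\}=-\rho'_\theta\{\bu\tp\by-q_k(\bu)\}\sum_s\omega_sq_k(\bu_s).
\end{equation}
As the neighbourhood shrinks, the discrepancies thus converge almost everywhere to $\rho'_\theta\{\bu\tp\by-q_1(\bu)\}$. In the same way, $\rho'_\theta\{\bu\tp\by-q_2(\bu)\}\in V$. Now $g\,I(\by\notin\cD_1)$ vanishes on $\cD_1$, and $g\,I(\by\in\cD_1)$ vanishes on $\cD_2$. Both lie in $V$ by Theorem~\ref{t:approx}.

\medskip\noindent\emph{Under (ii).}
Let $T\by=\lambda\by+\bdel$. Then $\cD_2=T\cD_1$. If $h(\by)=\sum_s\omega_s\rho_\theta\{\bu_s\tp\by-q_1(\bu_s)\}$, the corresponding discrepancy is $\lambda h\circ T^{-1}-h$. This operation is continuous in probability. By Theorem~\ref{t:approx}, it suffices to find a Borel function $h$ that vanishes on $\cD_1$ and satisfies $\lambda h\circ T^{-1}-h=g$ almost everywhere.

Apart from a possible fixed point of $T$, where we set $h=0$, the space is the disjoint union of the orbits $\by_j=T^j\by_0$, $j\in\mathbb Z$. Here $\by_0$ ranges over a half-open slab if $\lambda=1$, and over a half-open spherical shell otherwise. Each orbit moves monotonically along a line. By convexity, $J=\{j:\by_j\in\cD_1\}$ is an interval of integers. Let $j_0$ be its element nearest to zero, or zero if $J$ is empty. Set $h(\by_{j_0})=0$ and solve
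\[
\lambda h(\by_{j-1})-h(\by_j)=g(\by_j)
\]
recursively in both directions. This defines a Borel function. If $j-1$ and $j$ both belong to $J$, then $\by_j\in\cC_\theta$ and $g(\by_j)=0$. Hence $h$ vanishes on $\cD_1$, as required.

\medskip
This proves the first assertion. For later use, note that the argument applies to any two regular functions satisfying (i) or (ii), whether or not they are the quantile functions of the populations.

\medskip\noindent\emph{The risk.}
The excess risk of a rule is the integral of $|\varphi|$ over the set where it disagrees with the Bayes rule. A rule that is constant on $\cC_\theta$ thus has excess risk at least the minimum in \eqref{e:main}. Conversely, let $g$ take the values $\pm1$, follow the Bayes rule outside $\cC_\theta$, and take the better constant on $\cC_\theta$. If $d_n\to g$ in probability, the probability that their signs differ tends to zero. This gives the equality in \eqref{e:main}. By \eqref{e:slab}, the two integrals are at most $\pi_1(2\theta-1)$ and $\pi_2(2\theta-1)$, which gives the inequality. \qed

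\medskip
For $K>2$, the same choice of weights isolates any one class in \eqref{e:decouple}. By Theorem~\ref{t:approx}, the vector of the $K$ class scores can then approximate any $(g_1,\dots,g_K)$ with $g_k=0$ on $\cD_k$. At points in two or more regions, set all $g_k=0$. Elsewhere, let $k^*$ be a Bayes label and $k_0$ the index of the region containing the point, with $k_0=1$ if there is none. The choice $g_k=I(k\ne k^*)-I(k_0\ne k^*)$ is admissible and has its unique minimum at $k^*$. This proves the bound stated in Section~\ref{s:theory}.

\subsection{Proof of Corollary \ref{c:models}}\label{a:cor}

(a) Both functions are regular. If (i) fails, a relation $c_1q_1(\bu)+c_2q_2(\bu)=\bu\tp\mathbf c$ with $(c_1,c_2)\ne(0,0)$ holds on an open set, and by analyticity on the whole sphere. Add the relations at $\bu$ and $-\bu$. By (R1), $c_1$ and $c_2$ are nonzero and have opposite signs, which gives (ii). Elliptical quantile functions have the analytic form $\bu\tp\boldsymbol\mu+c_\theta(\bu\tp\boldsymbol\Sigma\bu)^{1/2}$.

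(b) The probability $P(\bu\tp\bX^{(k)}\le t)$ is analytic in $(t,\bu)$ and has a positive derivative in $t$. Hence $Q^{(k)}$ is analytic in $(\theta,\bu)$. If $q_1\equiv q_2$ on a set of levels with an accumulation point in $(0,1)$, then this holds at all levels, and $F^{(1)}=F^{(2)}$ by the Cram\'er--Wold theorem. Now apply (a).

(c) Lemma~\ref{l:logc} gives regularity, and (ii) holds by equivariance of quantiles.

In the median case, $q_k$ is odd, analytic and not linear, so its Hessian vanishes only on a null set and (R2) holds. Assumption (i) follows from analyticity, and $\cC_{1/2}$ is null. \qed

\subsection{Proof of Proposition \ref{p:plane}}

Let $f^{(1)}$ be the standard normal density and $r_1=z_\theta$. Fix $0<\varepsilon<\theta-1/2$. Let $f^{(2)}$ be $1-\varepsilon$ times the $N(\mathbf0,s^2\mathbf I)$ density, plus two smooth radial bumps of mass $\varepsilon/2$ each, supported near the radii $r_1+2$ and $r_1+4$. Then $q_k(\bu)=r_k\|\bu\|$ for some $r_2>0$. For large $s$, we have $r_2>r_1+5$, and the normal part of $f^{(2)}$ is smaller than $f^{(1)}$ on $\|\by\|\le r_1+5$. So (ii) holds and $\varphi>0$ on $\cC_\theta=\{\|\by\|\le r_1\}$. If the bumps are narrow, the region $r_1<\|\by\|<r_2$ contains four successive closed annuli on which $\varphi$ is strictly positive, negative, positive and negative.

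In this region write $\by=(r_1/\cos\beta)(\cos\phi,\sin\phi)$ with $0<\beta<\pi/2$. For $\bu=(\cos\kappa,\sin\kappa)$,
\[
\Delta_\bu(\by)=(1-\theta)(r_2-r_1)-r_1\left\{\frac{\cos(\phi-\kappa)}{\cos\beta}-1\right\}_+ .
\]
For an integer $N\ge2$, let $\by_{ij}$ have coordinates $\beta_j=\beta+j\pi/N$ and $\phi_{ij}=\phi+(2i+j)\pi/N$, with $i$ taken modulo $N$. The positive part contributes for the integers $i$ with $-\beta_j<\phi_{ij}-\kappa\le\beta_j$. These are the integers $i_0-j\le i\le i_1$, where $i_0$ and $i_1$ do not depend on $j$. Their number is affine in $\beta_j$. Moreover, the sum of the cosines telescopes:
\[
\sum_{i=i_0-j}^{i_1}\cos(\phi_{ij}-\kappa)=\frac{\sin(\beta_j+\gamma_1)+\sin(\beta_j+\gamma_2)}{2\sin(\pi/N)},
\]
with $\gamma_1,\gamma_2$ independent of $j$. Every discrepancy therefore satisfies
\[
\sum_{i=1}^Nd(\by_{ij})=c_0+c_1\beta_j+c_2\tan\beta_j ,
\]
with coefficients independent of $j$. The right-hand side is convex or concave in $\beta_j$. It cannot be positive, nonpositive, positive and nonpositive at four increasing arguments.

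Choose $N$, integers $j_1<\dots<j_4$ and an interval $\mathcal B$ such that, for $\beta\in\mathcal B$, the points $\by_{ij_m}$ lie in the $m$th annulus. For every $d$ and every $(\phi,\beta)\in[0,2\pi)\times\mathcal B$, at least one of these $4N$ points is classified against the Bayes rule. Each point is a translate of $(\phi,\beta)$ in these coordinates. The set of disagreement within the annuli thus has $(\phi,\beta)$-measure at least $2\pi|\mathcal B|/(4N)$. On the annuli, both $|\varphi|$ and the Jacobian of the coordinates are bounded away from zero. The excess risk is therefore bounded below by a positive constant that does not depend on $d$. \qed

\subsection{Proof of Theorem \ref{t:pos}}

Write $q=Q^{(1)}(\theta;\cdot)$, $x=\bu\tp\by-q(\bu)$ and $c=\bu\tp\bdel$, so that $\Delta_\bu(\by)=\rho_\theta(x-c)-\rho_\theta(x)$. Along $\bdel$ this function is continuous and piecewise linear. Its slope is $-|c|$ where $x$ is strictly between $0$ and $c$, and zero on the other pieces. Hence nonnegative weights give monotone rules, and $L_+(\theta)\ge L_{\rm mon}$.

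Let $V_+$ be the closure in probability of the discrepancies with nonnegative weights. It is a convex cone. For a unit vector $\bu\perp\bdel$, put $\bu_\varepsilon=\bu+\varepsilon\bdel/\|\bdel\|^2$. Almost everywhere,
\[
\Delta_{\bu_\varepsilon}(\by)/|\varepsilon|\to\mp\rho'_\theta\{\bu\tp\bz-q(\bu)\}\qquad\text{as }\varepsilon\to0\pm .
\]
So $V_+$ contains the closed linear span of these limits. The restriction of $q$ to $\bdel^\perp$ is regular, and this space has dimension $p-1\ge3$. By Theorem~\ref{t:approx}, $V_+$ contains every Borel function of $\bz$ that vanishes on
\[
\cD'=\{\bz\in\bdel^\perp:\bu\tp\bz\le q(\bu)\text{ for all }\bu\perp\bdel\}.
\]
As in \eqref{e:slab}, the event $\bz\in\cD'$ has probability at most $2\theta-1$ under both populations.

Let $d_0=\sum_s2^{-s}\Delta_{\bu_s}$ for a dense sequence of unit vectors. Since $|\Delta_{\bu_s}|\le\|\bdel\|$, the series converges uniformly and $d_0\in V_+$. We claim that $t\mapsto d_0(\bz+t\bdel)$ is strictly decreasing when $\bz\notin\cD'$. Let $\by$ lie on this line. The function $\bu\mapsto\bu\tp(\by-\bdel/2)-q(\bu)$ is positive at some $\bu\perp\bdel$ and, by (R1), negative at $-\bu$. By continuity it takes both signs in the half-space $\{\bu\tp\bdel>0\}$, so it has a zero there. At that zero, $x=c/2$ with $c>0$. Hence $0<x<c$ for some $\bu_s$, and the corresponding term has negative slope near $\by$. All other terms are nonincreasing, which proves the claim.

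For a finite Borel function $h$, it follows that
\[
g(\bz+t\bdel)=d_0(\bz+t\bdel)-d_0\{\bz+h(\bz)\bdel\}\,I(\bz\notin\cD')
\]
belongs to $V_+$. For $\bz\notin\cD'$, it is positive when $t<h(\bz)$ and negative when $t>h(\bz)$. Approximating $g$ in probability shows that $L_+(\theta)$ exceeds the risk of the monotone rule $h$ by at most $2\theta-1$. Infinite values of $h$ are handled by truncation.

Finally, let $f^{(1)}$ be log-concave. Lemma~\ref{l:logc} gives regularity. The function $\kappa(t)=f^{(1)}(\bz+t\bdel)$ is log-concave, so $\kappa(s)\kappa(t-1)\ge\kappa(s-1)\kappa(t)$ for $s<t$. On this line, $\varphi=\pi_1\kappa(t)-\pi_2\kappa(t-1)$ therefore cannot be negative at $s$ and positive at $t$. Taking $h(\bz)$ to be the essential supremum of $\{t:\varphi(\bz+t\bdel)>0\}$ gives a monotone Bayes rule. \qed

\subsection{Proof of Theorem \ref{t:cons}}

\emph{Approximation.}
We first show that, for each $\varepsilon>0$, there are a level and a discrepancy $d$ such that
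\begin{equation}\label{e:good}
F\{\by:d(\by)\ne0\text{ and its sign gives a Bayes decision}\}>1-\varepsilon .
\end{equation}
In case (a), this follows from Theorem~\ref{t:risk} and \eqref{e:slab}. In case (b), it follows with nonnegative weights from the proof of Theorem~\ref{t:pos}.

In case (c), $d$ is built from the directional quantiles of the jittered populations. These populations are distinct, because $\bx\mapsto\bx/(1+\|\bx\|/c)$ is a homeomorphism onto a ball and normal convolution is injective. Each is a compactly supported distribution convolved with a normal one. Its projected distribution functions are therefore analytic in $(t,\bu)$, with a positive derivative in $t$. As in Appendix~\ref{a:cor}, the jittered quantile functions are regular and satisfy (i) or (ii) at all levels $\theta>1/2$ close enough to $1/2$. The intersection of their depth regions decreases to at most one point, so its $F$-probability tends to zero. The first assertion of Theorem~\ref{t:risk} now gives \eqref{e:good}.

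In all cases the quantile functions are continuous in the direction. By Fatou's lemma, \eqref{e:good} persists when the finitely many directions in $d$ are replaced with close enough members of the dense sequence. The relevant quantiles are unique, so their sample versions converge almost surely. The resulting sample discrepancy $d_n$ then converges uniformly to $d$. It is a candidate in the minimisation for all large $n$, and the upper limit of its risk is at most $L^*+\varepsilon$ almost surely.

\medskip\noindent\emph{Estimation.}
With $S=S_n$, every candidate has the form
\[
c_0+\sum_{s=1}^S\sum_{k=1}^2c_{ks}(\bu_s\tp\by-t_{ks})_+ ,
\]
and the class of all such functions does not depend on the data. Given $n$ points, the thresholds $t_{ks}$ can be placed among the projections in at most $(n+1)^{2S}$ ways. For each placement, the vector of values lies in a linear space of dimension at most $4S+1$. By Sauer's lemma, such a space yields at most $(n+1)^{4S+1}$ classifications. The Vapnik--Chervonenkis inequality \citep[Theorem~12.6]{DGL} then shows that the largest difference between the training error rate and the risk, over this class, exceeds $\eta>0$ with probability at most
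\[
8(n+1)^{6S_n+1}e^{-n\eta^2/32}.
\]
This is summable in $n$, so the largest difference tends to zero almost surely. The fitted classifier makes no more training errors than $d_n$. Hence the upper limit of its risk is at most $L^*+\varepsilon$ almost surely. Letting $\varepsilon$ tend to zero along a sequence completes the proof. \qed

\end{document}
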